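# A Half-Trek Criterion for Generic Linear Structural Equation Models with Unknown or Partly Known Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Half-trek criteria identify coefficients of a linear structural equation model whose graph is known. We give an algorithm that needs only the exact covariance matrix and a graph containing the true one, which may be the complete graph. We assume that the parameters are generic. Cycles, bows, unidentified coefficients and any number of correlated errors are permitted. On $n$ variables and with a chosen search width $d$, the algorithm uses $n^{O(d^2)}$ arithmetic operations, reports only correct values, and reports every coefficient that meets a graphical criterion. When the graph is known, this criterion contains the edge set criterion of Chen, Tian, and Pearl, under a proviso that their formula also needs. We prove completeness for a class of graphs that we call fully confirmed, when prior knowledge is absent or is given by an acyclic graph: the coefficient of an edge is then reported exactly when it is identifiable. For this class, the overidentifying constraints that the algorithm finds also define the model generically.

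## Introduction

A linear structural equation model (SEM) turns qualitative assumptions, drawn as a graph, into numerical statements about causal effects. The assumptions that do the work are the missing edges. Chen, Tian, and Pearl (2014) extended the half-trek criterion of Foygel, Draisma, and Drton (2012) to sets of edges, so that some coefficients can be computed even when others cannot. They also used alternative sets of instruments to derive overidentifying constraints, by which the graph can be tested.

Both results reason from the graph to the covariance matrix. A violated constraint refutes the graph, but a satisfied one does not establish it. The computed coefficients therefore still rest on the missing edges that the modeler assumed.

In this paper, we reason in the other direction. We show that if enough of its instruments are mutually uncorrelated, an overidentifying constraint can hold in a generic model only for structural reasons. The residual that it defines is then a new instrument, and the argument can be repeated. This gives three results.

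1. For generic models on arbitrary mixed graphs, half-trek identification can be carried out without knowing the graph, in polynomial time for fixed search width. Prior knowledge is used when it is available (Theorem 1).
2. For fully confirmed graphs, with no prior knowledge or with an acyclic graph of possible edges, the method finds every identifiable edge coefficient. These coefficients have an exact graphical description (Theorem 2).
3. For fully confirmed graphs, the method finds a generically complete set of equality constraints, and half-treks count the degrees of freedom (Theorem 3).

The gain over existing identification criteria is that the graph need not be supplied. When it is supplied in full, we do not claim to surpass the cutset methods cited below. We also do not claim completeness outside the fully confirmed class.

## Related Work

For a known graph, the half-trek criterion has been strengthened by decomposition (Chen 2016), auxiliary variables (Chen, Pearl, and Bareinboim 2016), determinantal methods (Weihs et al. 2018) and cutsets (Kumor, Chen, and Bareinboim 2019; Kumor, Cinelli, and Bareinboim 2020). Dörfler et al. (2024) decide generic identifiability in polynomial space, and Hollering, Misra, and Sturma (2026) find formulas of bounded degree. All of these take the graph as input. We borrow auxiliary variables and their cutset form from this literature. The use of a drop in rank to isolate one coefficient also appears there, and in (Tramontano, Drton, and Etesami 2024).

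For an unknown graph, the closest work in aim is that of Zhang, Chen, and Pearl (2020), who alternate constraint-based discovery with identification in order to expose Verma constraints. Y-structures (Mani, Spirtes, and Cooper 2006) and identification from Markov equivalence classes (Jaber, Zhang, and Bareinboim 2019) also start from conditional independences. Our use of uncorrelated instruments extends the idea of the Y-structure to effects that conditional independences do not determine. Agreement among instruments has been used to select valid ones for a single equation (Silva and Shimizu 2017; Guo et al. 2018). Wang and Drton (2023) recover bow-free acyclic graphs by certifying residuals iteratively, using non-Gaussian errors. We use only covariances.

Van Ommen and Mooij (2017) give generically complete constraints for a known half-trek identifiable graph and study graphs with the same constraints. Van Ommen (2024) tests this equivalence for two given bow-free acyclic graphs. Asiaee et al. (2026) study the sparsest graphs that reproduce a covariance matrix. Our algorithm does not search over graphs.

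## Preliminaries

Let $G=(V,D,B)$ be a mixed graph on $V=\{1,\dots,n\}$, with directed edges $D$, bidirected edges $B$ and no self-loops. It may contain directed cycles and *bows*, that is, pairs joined by both kinds of edge. We write $Pa(v)$, $Sib(v)$ and $An(v)$ for the parents, siblings and ancestors of $v$. Directed paths may have length zero, so $v\in An(v)$. The non-siblings of $v$ form the set
$$N(v)=V\setminus(\{v\}\cup Sib(v)).$$
A subscript indicates a graph other than $G$.

A *model* on $G$ is a system $X=\Lambda^TX+\epsilon$. The matrix $\Lambda=(\lambda_{pv})$ is supported on $D$, and $I-\Lambda$ is invertible. The error covariance $\Omega=(\omega_{uv})$ is positive definite and supported on $B$ and the diagonal. We do not standardize the variables. Put
$$T=(I-\Lambda)^{-1},\qquad C=\Omega T,\qquad \Sigma=T^T\Omega T .$$
Then $\Sigma$ is the covariance matrix of $X$, and $C_{yr}=\mathrm{Cov}(\epsilon_y,X_r)$.

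Prior knowledge is a mixed graph $H\supseteq G$ that lists the edges considered possible. If $H=G$, the graph is known. If $H$ is *complete*, with every directed and bidirected edge, nothing is known.

**Definition 1.** *A model is* generic *if its free parameters $\theta$ are algebraically independent over $\mathbb Q$. Its coefficient $\lambda_{pv}$ is* identifiable given $H$ *if every generic model on a subgraph of $H$ with the same $\Sigma$ has the same value of $\lambda_{pv}$. Absent edges have coefficient zero.*

Almost all models on a given graph are generic. Genericity is nevertheless a substantive assumption, akin to faithfulness. It excludes hidden structure that ties parameters together, such as a single hidden mediator between two causes and two effects. Silva and Shimizu (2017) discuss the ambiguities that hidden structure creates.

From now on the true model is generic. We may thus treat elements of $\mathbb Q(\theta)$ as rational functions and differentiate them.

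**Definition 2.** (Foygel, Draisma, and Drton 2012) *A* half-trek *from $y$ to $r$ consists of $y$ and a directed path to $r$ that starts at $y$ or at a sibling of $y$. Half-treks have* no sided intersection *if their nodes $y$ are distinct and their directed paths are node-disjoint.*

Let $\rho(Y,P)$ be the largest number of half-treks from $Y$ to $P$ with no sided intersection. It can be computed by maximum flow.

We represent the variable $z^TX=(Tz)^T\epsilon$ by the vector $z$. Thus $X_v$ is the unit vector $e_v$, and $\epsilon_v$ is $f_v=(I-\Lambda)e_v$. The *error set* $Er(z)$ is the support of $Tz$. Two vectors are *orthogonal*, written $z\perp x$, if $z^T\Sigma x=0$. For a finite set $\mathcal Z$ of vectors and $S\subseteq V$, define the matrix
$$\mathbf A(\mathcal Z,S)=(z^T\Sigma e_s)_{z\in\mathcal Z,\ s\in S}.$$
Its rows are described by the identity
$$z^T\Sigma=(Tz)^TC=(\Omega Tz)^TT. \tag{1}$$

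## Validating Instruments via Overidentification of Path Coefficients

Consider the graph $G_1$ with edges
$$1\to3\leftarrow2,\qquad 3\to4\leftarrow5,\qquad 3\leftrightarrow4 .$$
Both $X_1$ and $X_2$ are instruments for the confounded edge $3\to4$, so
$$\lambda_{34}=\frac{\sigma_{14}}{\sigma_{13}}=\frac{\sigma_{24}}{\sigma_{23}}. \tag{2}$$
We will show that every generic model with this covariance matrix, on any mixed graph, has the coefficient (2). Conditional independences cannot establish this. Adding $1\to4$ and $2\to4$ changes none of them, yet it destroys identification.

Agreement of the two instruments is not enough either. Add $1\leftrightarrow2$ to $G_1$. Equation (2) still holds, and all eleven parameters are rational functions of $\Sigma$. Now take as new errors the variables
$$X_1,\qquad X_2-\frac{\sigma_{23}}{\sigma_{13}}X_1,\qquad X_3,\qquad X_4-\lambda_{54}X_5,\qquad X_5 .$$
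They define a model with edges $1\to2$, $5\to4$, $1\leftrightarrow2$, $1\leftrightarrow3$, $1\leftrightarrow4$ and $3\leftrightarrow4$. Its eleven parameters generate a field containing $\mathbb Q(\Sigma)$, which has transcendence degree eleven, so this model is generic too. In it, $X_3$ has no effect on $X_4$.

The difference between the two cases is that the instruments in $G_1$ are uncorrelated. We now develop this observation for several parents and for instruments that are themselves computed residuals.

## Finding Coefficients using a Confirmed Half-Trek Criterion

### Structural Vectors

A nonzero vector is *structural* if its entries lie in $\mathbb Q(\Lambda)$, so that they do not depend on $\Omega$. A structural vector has *head* $y$ if, as a rational function, it is defined at $\Lambda=0$ and equals $e_y$ there. We write $He(\mathcal Z)$ for the set of heads of the members of $\mathcal Z$, and $Er(\mathcal Z)$ for the union of their error sets.

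The first lemma adapts the invertibility argument of (Foygel, Draisma, and Drton 2012).

**Lemma 1.** *If $\mathcal Z$ is a finite set of structural vectors that have heads, then*
$$\rho(He(\mathcal Z),P)\le \operatorname{rank}\mathbf A(\mathcal Z,P)\le\rho(Er(\mathcal Z),P).$$
*In particular, taking the vectors $f_y$ gives $\operatorname{rank}C_{Y,P}=\rho(Y,P)$.*

*Proof.* For $|U|=|P|$, the minor $\det T_{U,P}$ is nonzero exactly when $U$ is joined to $P$ by $|P|$ node-disjoint directed paths (compare Sullivant, Talaska, and Draisma 2010). If the paths exist, setting all other coefficients to zero leaves a nonzero monomial. Otherwise, Menger's theorem gives fewer than $|P|$ nodes that meet all paths from $U$ to $P$. Splitting each walk in the formal series $T=\sum_k\Lambda^k$ at its first visit to these nodes shows that $T_{U,P}$ is singular.

By the Cauchy–Binet formula, a square minor of $C$ satisfies $\det C_{Y,P}=\sum_U\det\Omega_{Y,U}\det T_{U,P}$. A nonzero term gives $|P|$ half-treks with no sided intersection. Together with (1), this proves the upper bound.

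For the lower bound, we may assume that $\mathcal Z=\{z_y:y\in Y\}$, that $z_y$ has head $y$, and that $|Y|=|P|=\rho(Y,P)$. Let $M$ have columns $Tz_y$. Then
$$\det\mathbf A(\mathcal Z,P)=\sum_{U',U''}\det M_{U',Y}\,\det\Omega_{U',U''}\,\det T_{U'',P}.$$
Call $U$ *matched* if some bijection $\pi:Y\to U$ has $\pi(y)\in\{y\}\cup Sib(y)$ for all $y$. Among matched sets with $\det T_{U,P}\ne0$, choose one for which this minor has the least order of vanishing at $\Lambda=0$. Call that order $k$, fix $\pi$, and consider the coefficient of $\mu=\prod_y\omega_{y\pi(y)}$ in the sum.

The arcs $y\to\pi(y)$ form disjoint paths and cycles, loops included. Every occurrence of $\mu$ in a minor of $\Omega$ arises by reversing some of these components. There are two cases.

- If only cycles are reversed, then $(U',U'')=(Y,U)$ and the sign is unchanged. These occurrences contribute a nonzero integer multiple of $\det M_{Y,Y}\det T_{U,P}$, which has order $k$.
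- If a path is reversed, then $U'\ne Y$, so $\det M_{U',Y}$ vanishes at $\Lambda=0$. The set $U''$ is still matched, since each node of $Y$ on a reversed path can be matched to itself. Such terms are zero or have order greater than $k$.

Hence the coefficient of $\mu$ is nonzero. □

Two sets of nodes are *separated* if they are disjoint and no bidirected edge joins them.

**Lemma 2.** *Structural vectors $z$ and $x$ are orthogonal if and only if $Er(z)$ and $Er(x)$ are separated.*

*Proof.* Put $s=Tz$ and $t=Tx$. Then $z^T\Sigma x=s^T\Omega t$ is a linear form in the free entries of $\Omega$, with coefficients in $\mathbb Q(\Lambda)$. It vanishes exactly when $s_at_a=0$ for all $a$, and $s_at_b+s_bt_a=0$ for all $a\leftrightarrow b$. Under the first condition, at most one term in the second can be nonzero, so both terms must vanish. □

The next condition can be checked from $\Sigma$ alone.

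**Definition 3.** *Let $x$ be a nonzero vector with support $S$. A finite set $\mathcal Z$ of vectors orthogonal to $x$* certifies *$x$ if*
$$\operatorname{rank}\mathbf A(\mathcal Z\setminus K,S)=|S|-1$$
*for every $K\subseteq\mathcal Z$ that contains no orthogonal pair.*

For example, suppose that two sets of instruments each determine $x$ up to scale on $S$, and that every member of one is orthogonal to every member of the other. Their union certifies $x$, because $K$ cannot meet both.

**Lemma 3.** *Suppose that a set $\mathcal Z$ of structural vectors certifies $x$, that $x$ has support $S$, and that some entry of $x$ equals 1. Then $x$ is structural. Moreover, $x_S$ spans the kernel of $T_{U,S}$ for some $U$ with $|U|=|S|-1$.*

*Proof.* Taking $K=\emptyset$ shows that the entries of $x$ lie in $\mathbb Q(\theta)$. Let $c=e_a$, or let $c=e_a+e_b$ for an edge $a\leftrightarrow b$. Let $\partial$ be the directional derivative with $\partial\Lambda=0$ and $\partial\Omega=cc^T$, and set
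$$K=\{z\in\mathcal Z:c^TTz\ne0\}.$$
Every member of $K$ has an error set that meets the support of $c$. By Lemma 2, $K$ contains no orthogonal pair. For $z\in\mathcal Z\setminus K$ we have $\partial z=0$, and therefore
$$0=\partial(z^T\Sigma x)=(c^TTz)(c^TTx)+z^T\Sigma\,\partial x=z^T\Sigma\,\partial x .$$
Since $\partial x$ is supported in $S$, the rank condition makes it a multiple of $x$. It vanishes at the entry where $x$ equals 1, so $\partial x=0$. These derivatives span all partial derivatives with respect to $\Omega$. Thus $x$ is structural.

By Lemma 2, $\Omega Tz$ vanishes on $Er(x)$ for each $z\in\mathcal Z$. By (1), the rows of $\mathbf A(\mathcal Z,S)$ are then combinations of the rows of $T_{V\setminus Er(x),S}$. The latter matrix annihilates $x_S$, so its rank is exactly $|S|-1$. Let $U$ index a basis of its rows. □

The second assertion will bound the number of vectors that can ever be certified. We next show what these vectors reveal about the unknown equations.

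Given a finite list $\mathcal L$ of vectors, put $\mathcal L_x=\{z\in\mathcal L:z\perp x\}$. Let $cl(x)$ be the set of nodes whose column in $\mathbf A(\mathcal L_x,V)$ lies in the span of the columns indexed by the support of $x$. If $\mathcal L_x$ is empty, then $cl(x)=V$.

**Lemma 4.** *Suppose that $x$ and all members of $\mathcal L$ are structural, and let $v\in Er(x)$. Then $f_v$ is orthogonal to every member of $\mathcal L_x$, and $\{v\}\cup Pa(v)\subseteq cl(x)$.*

*Proof.* By Lemma 2, $Y=Er(\mathcal L_x)$ is separated from $Er(x)$. This gives the first assertion, and also $C_{Y,V}\,x=0$. Differentiate the last identity with respect to $\lambda_{pv}$, where $p\in Pa(v)$. As $\partial T=Te_pe_v^TT$, we obtain
$$(Tx)_v\,C_{Y,p}+C_{Y,V}\,\partial x=0 .$$
Here $(Tx)_v\neq0$, and the support of $\partial x$ lies in that of $x$. By (1), the same relation holds among the columns of $\mathbf A(\mathcal L_x,V)$, so $p\in cl(x)$. By the first assertion, column $v$ is a combination of the columns of its parents. Hence $v\in cl(x)$. □

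### Identification

Prior knowledge supplies further instruments in the usual way. Let $\mathcal E$ be a set of pairs $(q,y)$ for which $\lambda_{qy}$ has been determined.

**Definition 4.** *A node $y$ is* allowed *for $v$, relative to $\mathcal E$, if $y\in N_H(v)$ and $(q,y)\in\mathcal E$ for every $q\in Pa_H(y)$ to which $H$ has a half-trek from $v$. The auxiliary variable of $y$ is $y^*=e_y-\sum_{q:(q,y)\in\mathcal E}\lambda_{qy}e_q$.*

Algorithm 1 collects certified vectors, assigns them to equations, and solves for the coefficients. In Stage 3, $\mathcal E$ is the set of pairs reported so far. The width $d\ge1$ limits the search. It is not an assumption on $G$.

**Algorithm 1** Certify and Identify

```
Input: Σ, H, d

Stage 1
L ← {e_1, ..., e_n}
repeat
  for each S ⊆ V with 2 ≤ |S| ≤ d+1
      and each J ⊆ L with |J| = rank A(J,S) = |S|−1 do
    x ← the vector supported in S and orthogonal to J
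        whose first nonzero entry is 1
    if x has support S and L_x certifies x then add x to L
until L stops growing

Stage 2
for each v do
  W_v ← span of {z ∈ L : v ∉ cl(z)}
        and {e_u : H has no directed path from v to u}
  call x ∈ L an anchor of v if e_v ∈ W_v + ℝx
  Q_v ← {p ∈ Pa_H(v) : p ∈ cl(x) for every anchor x of v}
  I_v ← union of L_x over the anchors x of v
  report λ_pv = 0 for every p ∉ Q_v

Stage 3
repeat
  for each v do
    add y* to I_v for every y that is allowed for v
    report λ_pv = t_p for every p on which all solutions t
        of A(I_v, Q_v) t = A(I_v, {v}) agree
until nothing new is reported
```

We now give a condition on the true graph under which the algorithm succeeds.

A *cut* is a pair $\alpha=(w,P)$ with $w\notin P\subseteq V$ and $|P|\le d$. Its head is $w$. Its error set $Er(\alpha)$ consists of the nodes with a directed path to $w$ that avoids $P$. Two cuts are *separated* if their error sets are.

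As in (Kumor, Cinelli, and Bareinboim 2020), a cut stands for $X_w$ with the effects of $X_P$ subtracted. Let $\Lambda^P$ be $\Lambda$ with the columns in $P$ set to zero, and put
$$g=(I-\Lambda^P)^{-1}e_w,\qquad z_\alpha=e_w-\sum_{p\in P}g_pe_p .$$
Let $g'$ be $g$ with its entries in $P$ set to zero. Since $\Lambda^Pg=\Lambda g'$, we have $(I-\Lambda)g'=z_\alpha$. Expanding $g$ in walks shows that $g'$ has support $Er(\alpha)$. Thus $z_\alpha$ is structural, with head $w$ and error set $Er(\alpha)$. The cut $(w,\emptyset)$ gives $e_w$, and the cut $(w,Pa(w))$ gives $f_w$.

**Definition 5.** *Every cut $(w,\emptyset)$ is* confirmed. *Recursively, $\alpha=(w,P)$ is confirmed if there is a set $\mathcal Z$ of previously confirmed cuts, each separated from $\alpha$, such that*
$$\rho(He(\mathcal Z\setminus K),P)=|P|$$
*for every $K\subseteq\mathcal Z$ that contains no separated pair.*

For a confirmed cut $\alpha=(w,P)$, let $\mathcal Z_\alpha$ be the set of all confirmed cuts separated from it, and put
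$$Cl(\alpha)=\{r:\rho(He(\mathcal Z_\alpha),P\cup\{r\})=|P|\}.$$

**Definition 6.** *A confirmed cut $\beta=(u,P_u)$* misses *$v$ if $v\notin Cl(\beta)$, or if $P_u=\emptyset$ and $H$ has no directed path from $v$ to $u$. A confirmed cut $(v,P)$ is* anchored *if there is a set $U$, with $P\subseteq U\subseteq V\setminus\{v\}$, such that each $u\in U$ has a confirmed cut $(u,P_u)$ that misses $v$ and satisfies $P_u\subseteq U$.*

The cut $(v,\emptyset)$ is always anchored, with $U=\emptyset$.

**Definition 7.** (Confirmed Half-Trek Criterion) *Start with $\mathcal E=\emptyset$ and enlarge it as follows. Choose an anchored cut $\alpha$ with head $v$, and put*
$$Q=\{p\in Pa_H(v)\cap Cl(\alpha):(p,v)\notin\mathcal E\}.$$
*An* instrument *is a cut in $\mathcal Z_\alpha$ or a node $y$ allowed for $v$. Such a node has head $y$, and its error set consists of $y$ and the ancestors of those $q\in Pa(y)$ with $(q,y)\notin\mathcal E$. Add $(p,v)$ to $\mathcal E$ if $p\notin Q$, or if some set $\mathcal Z$ of instruments satisfies*
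$$\rho(He(\mathcal Z),Q)>\rho(Er(\mathcal Z),Q\setminus\{p\}). \tag{3}$$
*The coefficient $\lambda_{pv}$* meets the criterion *if $(p,v)$ can be added after finitely many steps.*

**Theorem 1.** *Let $\Sigma$ be the covariance matrix of a generic model on any mixed graph $G\subseteq H$. On input $(\Sigma,H,d)$, Algorithm 1 has the following properties.*

*(i) It stops after $n^{O(d^2)}$ arithmetic operations and tests for zero.*

*(ii) Every value that it reports is correct. Each reported coefficient is therefore identifiable given $H$.*

*(iii) It reports every coefficient that meets the confirmed half-trek criterion.*

*Proof.* (i) By Lemma 3 and induction, every member of $\mathcal L$ is structural. Each is determined by a pair $(S,U)$ with $|U|=|S|-1\le d$. Hence
$$|\mathcal L|\le(d+1)n^{2d+1}.$$
This also bounds the number of passes in Stage 1, and each pass examines $n^{O(d^2)}$ candidates.

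Certification of $x$ fails exactly when there are at most $|S|-2$ rows of $\mathbf A(\mathcal L_x,S)$ such that the vectors whose rows lie outside their span contain no orthogonal pair. Indeed, those vectors form a violating set $K$. Conversely, given a violating $K$, take a basis of the rows outside $K$. Certification can therefore be tested in $|\mathcal L|^{O(d)}$ operations.

Stages 2 and 3 use linear algebra of size polynomial in $|\mathcal L|$, and Stage 3 makes at most $n^2+1$ passes.

(ii) Every generator $z$ of $W_v$ has $(Tz)_v=0$. For the first kind of generator this follows from Lemma 4, and for the second from $T_{vu}=0$. On the other hand, $T_{vv}\ne0$, because it equals 1 at $\Lambda=0$. Thus every anchor $x$ of $v$ has $v\in Er(x)$.

Lemma 4 now gives $Pa(v)\subseteq Q_v$, so the zeros reported in Stage 2 are correct. It also shows that $f_v$ is orthogonal to the initial members of $\mathcal I_v$.

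Suppose that all reports so far are correct and that $y$ is allowed for $v$. Then
$$f_v^T\Sigma\,y^*=\omega_{vy}+\sum_{q\in Pa(y):\,(q,y)\notin\mathcal E}\lambda_{qy}C_{vq}=0,$$
because $y\in N(v)$ and no half-trek leads from $v$ to any $q$ in the sum. So the true coefficients solve every system in Stage 3, and each new report is correct.

The output depends only on $(\Sigma,H,d)$. It is therefore correct for every generic model on a subgraph of $H$ with covariance $\Sigma$.

(iii) We identify proportional vectors and proceed in four steps.

*Confirmed cuts are found.* Let $\alpha=(w,P)$ be confirmed through $\mathcal Z$, and put $x=z_\alpha$. By induction and Lemma 2, the vectors of the cuts in $\mathcal Z$ belong to the final $\mathcal L_x$. Let $K'\subseteq\mathcal L_x$ contain no orthogonal pair. The cuts in $\mathcal Z$ whose vectors lie in $K'$ then contain no separated pair, so Lemma 1 gives
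$$\operatorname{rank}\mathbf A(\mathcal L_x\setminus K',P)=|P|.$$
Consequently, the multiples of $x$ are the only vectors supported in $P\cup\{w\}$ and orthogonal to $\mathcal L_x\setminus K'$. Thus $\mathcal L_x$ certifies $x$. Either $x$ is a unit vector, or Stage 1 generates and accepts it. In both cases $x\in\mathcal L$.

*We have $cl(z_\alpha)\subseteq Cl(\alpha)$.* In $\mathbf A(\mathcal L_x,V)$, column $w$ lies in the span of the columns in $P$. If $r\in cl(x)$, the columns in $P\cup\{r\}$ therefore have rank at most $|P|$. The vectors of $\mathcal Z_\alpha$ lie in $\mathcal L_x$, so Lemma 1 gives $\rho(He(\mathcal Z_\alpha),P\cup\{r\})\le|P|$. Equality holds because $\alpha$ is confirmed.

*Anchored cuts give anchors.* Let $\alpha=(v,P)$ be anchored through $U$. By the first two steps, the vectors of the cuts $(u,P_u)$ lie in $W_v$. They are supported in $U$ and form the identity matrix at $\Lambda=0$, so they span all vectors supported in $U$. Hence $e_v-z_\alpha\in W_v$, and $z_\alpha$ is an anchor of $v$. It follows that $Q_v\subseteq Pa_H(v)\cap Cl(\alpha)$ and that $\mathcal I_v$ contains the vectors of $\mathcal Z_\alpha$.

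*Each step of Definition 7 is reproduced.* Suppose that all pairs in its current set $\mathcal E$ are eventually reported. If $p\notin Q$, then $(p,v)\in\mathcal E$ or $p\notin Q_v$, so $\lambda_{pv}$ is reported.

Otherwise let $\mathcal Z$ satisfy (3). A node that is allowed relative to $\mathcal E$ is allowed in the last pass of Stage 3. Its auxiliary variable in that pass has the same head, and its error set is contained in the one named in Definition 7. So $\mathcal Z$ is represented by a set $\mathcal Z'\subseteq\mathcal I_v$, and Lemma 1 and (3) give
$$\operatorname{rank}\mathbf A(\mathcal Z',Q)>\operatorname{rank}\mathbf A(\mathcal Z',Q\setminus\{p\}).$$
Since $\mathcal I_v$ only grows, the difference of two solutions of the last system vanishes at all reported coordinates. It is thus supported in $Q$ and lies in the kernel of $\mathbf A(\mathcal Z',Q)$. By the rank inequality, its entry at $p$ is zero. Hence $\lambda_{pv}$ is reported. □

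To illustrate, take $G_1$ with $H$ complete and $d=1$. The cut $\alpha=(4,\{3\})$ has error set $\{4,5\}$ and is confirmed by the separated cuts $(1,\emptyset)$ and $(2,\emptyset)$. We find $Cl(\alpha)=\{3,4,5\}$. The cut $(3,\emptyset)$ is separated from $(5,\emptyset)$, and node 5 has a half-trek to node 4. So $(3,\emptyset)$ misses 4, and $\alpha$ is anchored. With $Q=\{3,5\}$, condition (3) reads
$$\rho(\{1,2\},\{3,5\})=1>0=\rho(\{1,2\},\{5\}).$$
Thus (2) is the effect of $X_3$ on $X_4$ in every generic model with this covariance matrix.

Theorem 1 of (Chen, Tian, and Pearl 2014) is recovered by taking $H=G$ and $\alpha=(v,\emptyset)$, for any $d$. There, an edge set with head $v$ and tails $P$ is identified from allowed nodes $Y$ with $\rho(Y,P)=|P|$. We read that theorem with the proviso that the instruments are uncorrelated with the parents outside $P$, so that no half-trek leads from their error sets to those parents.[^1] For $p\in P\cap Q$, the left side of (3) is then at least $|P\cap Q|$, and the right side is at most $|P\cap Q|-1$.

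[^1]: The proviso is needed. In the graph with edges $y\leftrightarrow p\to v$ and $y\leftrightarrow q\to v$, the edge $p\to v$ is a connected edge set in their sense and $\{y\}$ is admissible, but $\sigma_{yv}=\lambda_{pv}\sigma_{yp}+\lambda_{qv}\sigma_{yq}$. Chen (2016) includes a condition of this kind.

### Completeness

The criterion becomes exact when confirmed cuts witness all missing bidirected edges.

**Definition 8.** *$G$ is* fully confirmed *(at width $d$) if there are confirmed cuts $\alpha_w=(w,P_w)$, one for each node and with $P_w\subseteq Pa(w)$, such that $\alpha_w$ and $\alpha_y$ are separated whenever $y\in N(w)$.*

The set $P_w$ may be a proper subset of $Pa(w)$, which admits underidentified equations. For any graph, put
$$F(w)=\{r:\rho(N(w),Pa(w)\cup\{r\})=\rho(N(w),Pa(w))\}.$$
By Lemma 1, these are the nodes whose columns in $C_{N(w),V}$ lie in the span of the columns of $Pa(w)$.

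**Theorem 2.** *Let $G$ be fully confirmed at width $d$. Let $H\supseteq G$ either be complete or have no directed cycle. For every generic model on $G$ and every edge $p\to v$ of $G$, the following are equivalent.*

*(i) $\lambda_{pv}$ is identifiable given $H$.*

*(ii) Algorithm 1 reports $\lambda_{pv}$.*

*(iii) $\lambda_{pv}$ meets the confirmed half-trek criterion.*

*(iv) Both of the following hold:*

- *(a) $\rho(N(v),Q)>\rho(N(v),Q\setminus\{p\})$, where $Q=F(v)\cap Pa_H(v)$;*
- *(b) if $H$ is complete, then $v\notin F(w)$ for every $w\in An(v)\setminus\{v\}$.*

*Proof.* Theorem 1 gives (iii) ⇒ (ii) ⇒ (i).

(iv) ⇒ (iii). By Definition 8, $He(\mathcal Z_{\alpha_w})=Er(\mathcal Z_{\alpha_w})=N(w)$. So $Cl(\alpha_w)$ consists of the nodes whose columns in $C_{N(w),V}$ are spanned by those of $P_w$. It contains $cl(z_{\alpha_w})$ and hence, by Lemma 4, contains $Pa(w)$. As $P_w\subseteq Pa(w)$, we obtain
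$$Cl(\alpha_w)=F(w),\qquad |P_w|=\rho(N(w),Pa(w)). \tag{4}$$

If $H$ is acyclic, then $\alpha_v$ is anchored through $U=P_v$ and the cuts $(u,\emptyset)$. If $H$ is complete, take $U=An(v)\setminus\{v\}$ and the cuts $\alpha_u$. By (b) and (4), they miss $v$. They also satisfy $P_u\subseteq U$, because $Pa(u)\subseteq F(u)$ excludes $v$. In either case, (a) is condition (3) with $\mathcal E=\emptyset$ and $\mathcal Z=\mathcal Z_{\alpha_v}$.

(i) ⇒ (iv). We first describe a way to produce other generic models with the same $\Sigma$. Let $J\subseteq V\setminus\{w\}$ index a minimal dependent set of columns of $C_{N(w),V}$, with at most one node outside $Pa(w)$. Let $k$ be its dependence vector. Normalize $k$ to equal 1 at the node outside $Pa(w)$ if there is one, and at any node of $J$ otherwise.

Replace column $f_w$ of $I-\Lambda$ by $f_w+tk$, for small $t\neq0$. Call the result $I-\Lambda'$, and put $\Omega'=(I-\Lambda')^T\Sigma(I-\Lambda')$. Since $f_y^T\Sigma k=0$ for $y\in N(w)$, the matrix $\Omega'$ is supported on $B$ and the diagonal. We thus have a model with covariance $\Sigma$. Call its parameters $\theta'$. The rows $f_y^T\Sigma$ with $y\in N(w)$ are unchanged, so $k$ has entries in $\mathbb Q(\theta')$.

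- If $J\subseteq Pa(w)$, take $t$ rational. Then $\mathbb Q(\theta')\supseteq\mathbb Q(\theta)$, and the number of parameters is unchanged. So $\theta'$ is generic on $G$.
- If $J$ contains $r\notin Pa(w)$, take $t$ transcendental over $\mathbb Q(\theta)$. Then $t=-\lambda'_{rw}$, so $\mathbb Q(\theta')\supseteq\mathbb Q(\theta,t)$. There is one more parameter, so $\theta'$ is generic on $G$ with $r\to w$ added.

Suppose that (a) fails. Then column $p$ of $C_{N(v),V}$ is spanned by the columns in $Q\setminus\{p\}$. If it is spanned by those in $Pa(v)\setminus\{p\}$, some minimal dependent set $J\subseteq Pa(v)$ contains $p$. Otherwise some $r\in Q\setminus Pa(v)$ has a column that is spanned by $Pa(v)$ but not by $Pa(v)\setminus\{p\}$. A minimal dependent set $J\subseteq Pa(v)\cup\{r\}$ that contains $r$ then also contains $p$. In both cases the construction, with $w=v$, stays within $H$ and changes $\lambda_{pv}$.

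Suppose that (b) fails for $w$, so that $H$ is complete. If $v\notin Pa(w)$, the construction with $r=v$ adds $v\to w$ and leaves $\lambda_{pv}$ unchanged. We may therefore assume that $v$ lies on a directed cycle.

We reverse this cycle, as in (Lacerda et al. 2008). For each of its edges $a\to b$, let $-f_b/\lambda_{ab}$ be the new equation of $a$. This permutes and rescales the errors and preserves $\Sigma$. It also preserves the number of parameters and has a rational inverse, so the new model is generic on its graph. The new coefficient of $p$ in the equation of $v$ is a rational function, over $\mathbb Q$, of the old coefficients into the successor of $v$ on the cycle. By algebraic independence it differs from $\lambda_{pv}$. □

The implication (i) ⇒ (iv) did not use full confirmation. For the two kinds of $H$ in the theorem, (iv) is thus necessary in every mixed graph.

For an example, take any mixed graph with at most $d$ parents per node, and give each node $u$ two new siblings $u'$ and $u''$. The cut $(w,Pa(w))$ is confirmed by the two sets of new siblings of its parents, so the enlarged graph is fully confirmed. For an original node $w$, we have $F(w)=Pa(w)\cup\{w,w',w''\}$. With no prior knowledge, the coefficient of an edge $p\to v$ is therefore identifiable exactly when $v$ lies on no directed cycle, however the original nodes are confounded.

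Full confirmation is also typical under dense random confounding, once there are logarithmically many nodes without parents.

**Proposition 1.** *Fix a directed graph, possibly cyclic, with at most $d$ parents per node and $m\ge d$ nodes without parents. Insert each bidirected edge independently with probability $q\in(0,1)$, and put $\gamma=q^{2d}(1-q)^{d^2+2d}$. The resulting graph is fully confirmed with probability at least $1-n(1-\gamma)^{\lfloor (m-d)/(2d)\rfloor}$.*

*Proof.* The cut $(w,Pa(w))$ has error set $\{w\}$, so it suffices to confirm all these cuts. Let $w$ have $k\ge1$ parents. From the parentless nodes outside $Pa(w)$, form $\lfloor (m-d)/(2d)\rfloor$ pairs $(Y,Y')$ of ordered $k$-sets, with all sets disjoint.

Such a pair confirms the cut if three conditions hold: the $j$th nodes of $Y$ and $Y'$ are siblings of the $j$th parent for each $j$; no node of $Y\cup Y'$ is a sibling of $w$; and no bidirected edge joins $Y$ to $Y'$. This event has probability at least $\gamma$, independently for different pairs. A union bound over $w$ finishes the proof. □

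### Overidentifying Constraints

Stage 1 computes each $z\in\mathcal L$ by a rational function $z(\cdot)$ of the covariance matrix, with rational coefficients. This function is identically zero outside the support of $z$. Each orthogonal pair $z,x\in\mathcal L$ gives an equation on a covariance matrix $\Sigma^*$:
$$z(\Sigma^*)^T\,\Sigma^*\,x(\Sigma^*)=0. \tag{5}$$
These equations hold for one generic model on $G$, and hence for all of them.

Chen, Tian, and Pearl (2014) asked whether their list of constraints is complete. The next theorem answers the corresponding question for our list on fully confirmed graphs. It is the counterpart of the description by van Ommen and Mooij (2017), but the graph is not supplied and may be underidentified.

**Theorem 3.** *Let $\Sigma$ come from a generic model on a graph $G$ that is fully confirmed at width $d$. There is a polynomial $h$ with $h(\Sigma)\ne0$ such that every positive definite $\Sigma^*$ that satisfies $h(\Sigma^*)\neq0$ and all equations (5) is the covariance matrix of a model on $G$. The set of covariance matrices of models on $G$ has codimension*
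$$df=\binom n2-|B|-\sum_{w\in V}\rho(N(w),Pa(w)).$$

*Proof.* By the proof of Theorem 1, $\mathcal L$ contains a multiple of each $z_{\alpha_w}$. Rescale the corresponding functions so that they form the columns of a matrix $Z(\cdot)$ with unit diagonal. The matrix $Z(\Sigma)$ is invertible, since as a function of $\Lambda$ it equals $I$ at zero. Let $h$ be the product of the denominators involved and the numerator of $\det Z$.

For $\Sigma^*$ as stated, put $Z^*=Z(\Sigma^*)$. Then $I-Z^*$ is supported on the edges $p\to w$ with $p\in P_w$. The matrix $Z^{*T}\Sigma^*Z^*$ is positive definite, and by Definition 8 and (5) it vanishes at all non-sibling pairs. These two matrices form a model on $G$ with covariance $\Sigma^*$.

Let $\theta_0$ be the $n+|B|+\sum_w|P_w|$ parameters obtained in this way from $\Sigma$ itself. Then $\mathbb Q(\theta_0)=\mathbb Q(\Sigma)$. Regard $\theta_0$ as a function of $\theta$, and set $\lambda_{pw}=0$ whenever $p\notin P_w$. Each $z_{\alpha_w}$ becomes $f_w$, so $\theta_0$ becomes the list of remaining free parameters. Hence $\theta_0$ is algebraically independent. The dimension of the model is the transcendence degree of $\mathbb Q(\Sigma)$, which is therefore $n+|B|+\sum_w|P_w|$. Now apply (4). □

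## Conclusion

In a generic linear SEM, overidentifying constraints with suitably uncorrelated instruments can take the place of assumed missing edges. This yields a half-trek method that works from the exact covariance matrix with any amount of correct prior knowledge, reports only true values, and runs in polynomial time for fixed width. On fully confirmed graphs its constraints are generically complete, and it finds all identifiable edge coefficients when prior knowledge is absent or acyclic. Extending completeness to wider classes and obtaining finite-sample guarantees remain open.
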